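\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hs}{h_{sw}}
\newcommand{\hc}{\hat h_{sw}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Switching Homophily: An Exact Constant Baseline\\ and the Sharp Threshold for Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{homophily measure} quantifies how strongly the edges of a graph stay within classes. To be comparable across datasets, it should have a constant baseline on randomly wired graphs. Adjusted homophily has such a baseline asymptotically, but it violates monotonicity and minimal agreement. Unbiased homophily repairs both defects, yet we show that it tends to its \emph{minimum} on random graphs with many classes. We introduce \emph{switching homophily}, which satisfies maximal and minimal agreement, empty class tolerance, and monotonicity on all graphs. Under the configuration model, its second moment is $O(1/\mu)$ and its bias is at most $2e^{-3\mu/8}$, where $\mu$ is the expected number of intra-class edges. Neither bound depends on the number or balance of the classes. A small correction preserves all these properties and makes the bias \emph{exactly zero} on a wide range of degree sequences. For a fixed number of classes, this range contains every sufficiently large sequence with no class of total degree one. We also prove that $\mu\to\infty$ is necessary for concentration at a value above the minimum, that the worst-case bias cannot decay faster than exponentially, and that classes of degree one must be excluded.
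\end{abstract}

\section{Introduction}

Node classification datasets are routinely described as homophilous or heterophilous, and this description guides the choice of models and benchmarks~\cite{zhu,lim}. It is meaningful only if the underlying measure is not distorted by the number of classes or by their sizes.

Platonov et al.~\cite{platonov} expressed this requirement through five properties: maximal agreement, minimal agreement, asymptotic constant baseline, empty class tolerance, and monotonicity. Their main theorem states that \emph{adjusted homophily} has three of them, lacks minimal agreement, and is monotone when its value is large enough. They asked whether some measure has all five. They also formulated a stricter baseline property, which requires the expectation under the configuration model to be exactly constant, and set it aside in favor of the asymptotic one.

The strongest answer we know of is \emph{unbiased homophily}, due to Mironov and Prokhorenkova~\cite{mironov}. It has all five properties and is continuous, provided that constant baseline is read as a condition on an idealized class adjacency matrix. The two baseline definitions of~\cite{platonov} concern the random graph itself, and the difference matters. We show that unbiased homophily declares a random graph almost perfectly heterophilous once it has many more than $\sqrt{|E|}$ balanced classes. Adjusted homophily correctly tends to zero on the same graphs.

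In this work, we address the question in its probabilistic form, for both versions of the baseline. We construct a measure whose main term is the difference of two weighted counts of edge switchings. The two counts have the same expectation for every degree sequence, and the weights can be chosen so that the difference is bounded and monotone.

In summary, we obtain a measure with all five properties whose asymptotic baseline holds under a necessary and sufficient condition. Its baseline is exact on a wide range of finite graphs, and its bias is exponentially small elsewhere.

\section{Homophily measures}

We consider undirected graphs $G$ with labeled nodes and $m\ge1$ edges. Let $x_i$ be the number of edges inside class $i$, and $y_{ij}=y_{ji}$ the number of edges between classes $i\ne j$. Put $X=\sum_i x_i$ and $Y=\sum_{i<j}y_{ij}$. All measures in this paper are \emph{edge-wise}, i.e., functions of $(x,y)$, so we identify $G$ with these counts. Class $i$ has total degree $D_i=2x_i+\sum_{j\ne i}y_{ij}$. We write $\bar p(i)=D_i/(2m)$ and let $C$ be the number of classes with $D_i>0$.

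In the \emph{configuration model}, the $2m$ edge endpoints are matched uniformly at random, with loops and multiple edges allowed. The law of $(x,y)$ depends only on $D=(D_i)$. We denote it by $\P_D$, omit the subscript when possible, and always assume $C\ge2$ in this model. Our key parameter is
\begin{equation}\label{eq:mu}
\mu=\E X=\frac{\sum_i D_i(D_i-1)}{2(2m-1)}\ \ge\ \frac mC-\frac12 .
\end{equation}
All constants in $O(\cdot)$ are absolute.

\subsection{Desirable properties}

The following properties are from~\cite{platonov}.

\paragraph{Maximal and minimal agreement} The measure takes values in $[c_{\min},c_{\max}]$. It equals $c_{\max}$ exactly when $Y=0$, and $c_{\min}$ exactly when $X=0$.

\paragraph{Empty class tolerance} Adding an unused label leaves the value unchanged.

\paragraph{Monotonicity} The measure is empty class tolerant. If $Y>0$, incrementing any $x_i$ strictly increases it. If $X>0$, incrementing any $y_{ij}$ strictly decreases it.

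\paragraph{Constant baseline} There are two versions. In both, $c_{base}$ depends only on the measure.

\begin{definition}
A measure $h$ has \emph{asymptotic constant baseline} along a sequence of vectors $D$ with $m\to\infty$ if $h(G)\to c_{base}$ in probability. It has \emph{exact constant baseline} at $D$ if $\E_D h=c_{base}$.
\end{definition}

Every measure we construct is also \emph{class symmetric}~\cite{mironov}, i.e., invariant under renaming the classes.

\subsection{Adjusted and unbiased homophily}

Adjusted homophily, which is Newman's assortativity coefficient~\cite{newman}, is
\[
h_{adj}=\frac{X/m-\sum_i\bar p(i)^2}{1-\sum_i\bar p(i)^2}.
\]
Its asymptotic baseline is proved in~\cite{platonov} under the assumption
\begin{equation}\label{eq:old}
1-\sum\nolimits_i\bar p(i)^2\gg m^{-1/2}.
\end{equation}
The baseline is not exact: \eqref{eq:mu} gives $\E h_{adj}=-1/(2m-1)$.

Unbiased homophily~\cite{mironov} with parameter $\alpha>0$ is
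\[
h^\alpha_{unb}=\frac{\sigma^2-1}{\sigma^2+1-2X/m}+\alpha\min\{\sigma,1\},\qquad \sigma=\sum_i\sqrt{x_i/m}.
\]
It has $c_{\min}=-1$. It equals $\alpha$ on all \emph{product counts} $x_i=m\bar p(i)^2$, $y_{ij}=2m\bar p(i)\bar p(j)$, which is the meaning of constant baseline in~\cite{mironov}. This does not imply the asymptotic baseline.

\begin{proposition}\label{prop:unb}
Under the configuration model with $m\to\infty$, we have $h^\alpha_{unb}\to\alpha$ in probability for two classes of equal degree, but $h^\alpha_{unb}\to-1$ in probability whenever $\mu=o(\sqrt m)$.
\end{proposition}

\begin{proof}
In the first case, $x_i/m\to1/4$ by Lemma~\ref{lem:tail} below, so $\sigma\to1$. In the second case, the $x_i$ are integers, so $\sigma\le X/\sqrt m$. This tends to zero by Markov's inequality.
\end{proof}

For example, about $m^{2/3}$ classes of equal degree satisfy \eqref{eq:old} and have $\mu$ of order $m^{1/3}$.

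\section{Switching homophily}

\subsection{Construction and main result}

As in~\cite{mironov}, we compare intra-class and inter-class counts for each pair of classes. Let
\[
a_{ij}=4x_ix_j,\qquad b_{ij}=y_{ij}(y_{ij}-1),\qquad A=\sum_{i<j}a_{ij},\qquad B=\sum_{i<j}b_{ij}.
\]
If $y_{ij}\ge2$, let $G^{ij}$ be obtained from $G$ by replacing two edges between classes $i$ and $j$ with one edge inside $i$ and one inside $j$. This \emph{switching} preserves $D$. Define
\[
r=\sqrt{B+1}-1,\qquad \Psi(G)=\max\{A,300\}+\max\{X/3,30\}\,r+r^2,
\]
\begin{equation}\label{eq:f}
f(G)=\frac{A}{\Psi(G)}-\sum_{i<j:\ y_{ij}\ge2}\frac{b_{ij}}{\Psi(G^{ij})}.
\end{equation}
Evaluating the second denominator \emph{after} the switching gives $\E_D f=0$ for every $D$. The form of $\Psi$ makes $f$ bounded, weakly monotone, and concentrated. One more term enforces strict monotonicity and minimal agreement.

\begin{definition}
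\emph{Switching homophily} is $\hs=1$ if $Y=0$, and otherwise
\begin{equation}\label{eq:h}
\hs=f-(1+f)\,q,\qquad q=\Big(\frac{Y}{2Y+1}\Big)^{X}.
\end{equation}
\end{definition}

Given the nonzero counts, $\hs$ takes $O(m)$ arithmetic operations to compute; see~\eqref{eq:step}.

The term with $q\le2^{-X}$ creates a small bias. Subtracting the bias everywhere could destroy monotonicity, so we compensate for it only on graphs where monotonicity holds with a margin:
\[
\mathcal U=\{G:\ X\ge74,\ Y>0,\ \text{and no } y_{ij}\text{ equals }1\}.
\]
Fix a sufficiently large absolute constant $K$. We call $D$ \emph{admissible} if $C\ge2$, no $D_i$ equals $1$, and
\begin{equation}\label{eq:adm}
\mu\ge K(1+R)\log m,\qquad R=\sum_{i<j:\ D_iD_j>0}e^{-D_iD_j/(6m)}.
\end{equation}
\emph{Calibrated switching homophily} is
\begin{equation}\label{eq:cal}
\hc(G)=\hs(G)-\frac{\E_D\hs}{\P_D(\mathcal U)}\,\mathbf 1\{G\in\mathcal U\}
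\end{equation}
if the degree vector $D$ of $G$ is admissible, and $\hc(G)=\hs(G)$ otherwise.

Our main result is proved in Appendix~\ref{app:main} and compared with earlier work in Table~\ref{tab}.

\begin{theorem}\label{thm:main}
Let $h$ be either $\hs$ or $\hc$.
\begin{enumerate}
\item[(a)] The measure $h$ satisfies maximal agreement with $c_{\max}=1$, minimal agreement with $c_{\min}=-1$, empty class tolerance, and monotonicity.
\item[(b)] For every $D$ with $C\ge2$ and $m\ge76$,
\[
\E_D h^2=O(1/\mu)\qquad\text{and}\qquad|\E_D h|\le2e^{-3\mu/8}.
\]
In particular, $h$ has asymptotic constant baseline with $c_{base}=0$ whenever $\mu\to\infty$.
\item[(c)] For every admissible $D$, we have $\E_D\hc=0$. On all graphs, $0\le\hc-\hs\le m^{-6}$.
\end{enumerate}
\end{theorem}

By \eqref{eq:mu}, the asymptotic baseline holds for any $C=o(m)$ classes, however unbalanced. For a suitable absolute constant $K'$, condition \eqref{eq:adm} holds in each of the following cases:
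\begin{itemize}
\item $m\ge K'C^3\log m$, with no balance assumption (use \eqref{eq:mu} and $1+R\le C^2$);
\item every nonzero $D_i$ is at least $d=\sqrt{K'm\log m}$ (then $R\le1$ and $\mu\ge(d-1)/2$).
\end{itemize}
Thus, for each fixed $C\ge2$, the baseline is exact at all but finitely many degree vectors that have no class of degree one.

\begin{table}[t]
\centering
\caption{Minimal agreement (Min), monotonicity (Mon), and behavior under the configuration model. All four measures have maximal agreement and empty class tolerance.}\label{tab}
\vspace{3pt}
\begin{tabular}{lccll}
\toprule
Measure & Min & Mon & Asymptotic baseline & Absolute bias\\
\midrule
$h_{adj}$~\cite{platonov} & no & no & holds under \eqref{eq:old} & $1/(2m-1)$\\
$h^\alpha_{unb}$~\cite{mironov} & yes & yes & fails if $\mu=o(\sqrt m)$ & tends to $1+\alpha$ if $\mu=o(\sqrt m)$\\
$\hs$ & yes & yes & holds iff $\mu\to\infty$ & at most $2e^{-3\mu/8}$\\
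$\hc$ & yes & yes & holds iff $\mu\to\infty$ & the same, and $0$ for admissible $D$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality}

Theorem~\ref{thm:main} needs $\mu\to\infty$ for concentration, allows an exponentially small bias, and excludes classes of degree one from the exact baseline. None of these three restrictions can be removed (see Appendix~\ref{app:lower} for the proof).

\begin{theorem}\label{thm:lower}
Let $g$ be a monotone edge-wise measure with maximal and minimal agreement, and let $c_{base}>c_{\min}$.
\begin{enumerate}
\item[(a)] If $g\to c_{base}$ in probability along a sequence with $m\to\infty$, then $\mu\to\infty$.
\item[(b)] For every $M>0$,
\[
\sup\big\{|\E_Dg-c_{base}|:\ C\ge2,\ m\ge76,\ \mu\ge M\big\}\ \ge\ \tfrac13(c_{base}-c_{\min})\,e^{-M}.
\]
\item[(c)] Let $d_1,\dots,d_n\ge3$ have an odd sum. The baseline of $g$ cannot be exact both at $(d_1,\dots,d_n,1)$ and at all the vectors $(d_1,\dots,d_i-1,\dots,d_n)$, $1\le i\le n$.
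\end{enumerate}
\end{theorem}

For fixed $n\ge2$ and large $d_i$, all vectors in (c) satisfy \eqref{eq:adm}, and only the first has a class of degree one.

\subsection{Behavior away from the baseline}

A measure could achieve a good baseline simply by being close to zero on almost all graphs. To rule this out, let $\|y\|^2=\sum_{i<j}y_{ij}^2$, and for nonnegative real counts define
\[
h^*(x,y)=\frac{A-\|y\|^2}{A+X\|y\|/3+\|y\|^2},
\]
with $h^*=1$ if $Y=0$. The next two propositions are proved in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:signal}
For every graph, $\hs(tx,ty)\to h^*(x,y)$ as the integer $t$ tends to infinity. If the counts are independent Poisson variables with means $(\bar x,\bar y)$ and $\|\bar y\|\to\infty$, then $\hs(x,y)-h^*(\bar x,\bar y)\to0$ in probability. Here the number of classes may vary arbitrarily.
\end{proposition}

\paragraph{Example} Take a block model with $C$ equal classes and a fixed ratio $\tau$ of intra-class to inter-class edge rates, so that $\bar y_{ij}=\lambda$ and $\bar x_i=\tau\lambda/2$. As soon as the expected number of edges per class tends to infinity, $\hs$ approaches
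\[
\frac{\tau^2-1}{\tau^2+\gamma_C\tau+1},\qquad \gamma_C=\sqrt{\frac{C}{18(C-1)}}\in(0.23,\,0.34).
\]
This value sweeps the interval $(-1,1)$ as $\tau$ varies and depends only slightly on $C$.

\subsection{Two variants}

The framework of~\cite{mironov} also asks for scale invariance and continuity, and assumption \eqref{eq:old} of~\cite{platonov} allows bounded $\mu$. Each setting is covered by a variant of our measure. With $[z]_+=\max\{z,0\}$ and $\Delta=\max_{i<j}[y_{ij}-2\sqrt{x_ix_j}]_+$, put
\[
h^\circ=[h^*]_+-\frac{\Delta}{\Delta+X}\,[-h^*]_+,\qquad
h^+=\frac Xm\max\Big\{\hs,\frac1{Y+1}\Big\}.
\]

\begin{proposition}\label{prop:variants}
Both $h^\circ$ and $h^+$ satisfy maximal and minimal agreement, empty class tolerance, and monotonicity.
\begin{enumerate}
\item[(a)] On real counts with $C\ge2$, the measure $h^\circ$ is scale invariant and continuous, and it vanishes on product counts. It has asymptotic constant baseline with $c_{base}=0$ whenever $\mu\to\infty$.
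\item[(b)] Under \eqref{eq:old}, the measure $h^+$ has asymptotic constant baseline with $c_{base}=c_{\min}=0$.
\end{enumerate}
\end{proposition}

So $h^\circ$ has every property required in~\cite{mironov} together with the optimal asymptotic baseline, and $h^+$ has all five properties under the original assumption of~\cite{platonov}. In the latter case, Theorem~\ref{thm:lower}(a) forces $c_{base}=c_{\min}$.

\section{Conclusion}

Monotonicity and minimal agreement are compatible with a constant baseline on actual random graphs. The expected number $\mu$ of intra-class edges determines what is possible: concentration at a value above the minimum can be achieved exactly when $\mu\to\infty$, and the best worst-case bias is $e^{-\Theta(\mu)}$. For admissible degree vectors, the bias can be removed altogether.

\paragraph{Limitations} We do not know whether \eqref{eq:adm} is necessary for an exact baseline. We have not optimized $K$ and give no efficient algorithm for the correction \eqref{eq:cal}, so $\hs$ is the version intended for computation. The constants in $\Psi$ pull $f$ towards zero on small graphs, and a pair of classes joined by a single edge affects $\hs$ only through $Y$. Finally, our null model is not conditioned on the graph being simple.

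\appendix

\section{Random configuration model}

Counting the matchings that produce given counts yields
\begin{equation}\label{eq:law}
\P_D(G)=\frac{\prod_iD_i!}{(2m-1)!!\ \prod_i2^{x_i}x_i!\ \prod_{i<j}y_{ij}!}.
\end{equation}
Below, a term containing $G^{ij}$ is taken to be zero when $y_{ij}<2$.

\begin{lemma}\label{lem:switch}
For every function $\varphi$ and all $i<j$, we have $\E[a_{ij}\varphi(G)]=\E[b_{ij}\varphi(G^{ij})]$. Consequently,
\begin{equation}\label{eq:stein}
\E[f\varphi]=\E\sum_{i<j}\frac{b_{ij}}{\Psi(G^{ij})}\big(\varphi(G^{ij})-\varphi(G)\big),
\end{equation}
and in particular $\E f=0$.
\end{lemma}

\begin{proof}
Among graphs with degree vector $D$, the map $G\mapsto G^{ij}$ is a bijection from $\{b_{ij}>0\}$ to $\{a_{ij}>0\}$. By \eqref{eq:law}, $\P(G)\,b_{ij}(G)=\P(G^{ij})\,a_{ij}(G^{ij})$. This proves the first identity. Applying it to $\varphi/\Psi$ and summing over pairs gives \eqref{eq:stein}.
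\end{proof}

\begin{lemma}\label{lem:tail}
Let $N$ be one of $X$, $x_i$, $y_{ij}$, and let $\nu=\E N$. Then $\Var N\le2\nu$, and $\E z^N\le e^{-\nu(1-z^2)/2}$ for $0<z\le1$. In particular,
\begin{equation}\label{eq:tail}
\E\,2^{-X}\le e^{-3\mu/8},\qquad \E\frac1{X+1}\le\frac2\mu .
\end{equation}
\end{lemma}

\begin{proof}
This is the standard size-bias argument~\cite{ghosh,arratia}. The variable $N$ counts the matched pairs in a fixed set of pairs of endpoints. Fix a pair $\{u,v\}$ in this set. If it is not matched, replace the matched pairs $\{u,u'\},\{v,v'\}$ by $\{u,v\},\{u',v'\}$. This increases $N$ by at most $2$. The result is uniform among matchings containing $\{u,v\}$, since each of them has $2m-1$ preimages. Summing over $\{u,v\}$ gives
\[
\E N^2\le\nu(\nu+2),\qquad \E[Nz^N]\ge\nu z^2\,\E z^N.
\]
The second inequality says that $\frac{d}{dz}\log\E z^N\ge\nu z$, and we integrate it from $z$ to $1$. Finally, $\E\frac1{X+1}=\int_0^1\E z^X\,dz\le\int_0^1e^{-\mu(1-z)/2}\,dz\le2/\mu$.
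\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Effect of one switching}

Let $A_{ij}$ be the value of $A$ after incrementing $x_i$ and $x_j$. For $y_{ij}\ge2$, write $B_{ij}=B(G^{ij})$ and $r_{ij}=r(G^{ij})$. Direct computation gives
\begin{equation}\label{eq:step}
A_{ij}=A+4+8X-4(x_i+x_j),\qquad B_{ij}=B-(4y_{ij}-6).
\end{equation}
Since $B_{ij}+1\ge(y_{ij}-2)(y_{ij}-3)+1\ge(y_{ij}-5/2)^2$, we have $B-B_{ij}\le4\sqrt{B_{ij}+1}+4$. Hence
\begin{equation}\label{eq:r}
r_{ij}\le r\le r_{ij}+2.
\end{equation}
Put
\[
k=\max\{(X+2)/3,\,30\},\qquad \omega=\max\{A+4X+4,\,300\},\qquad \omega_{ij}=\max\{A_{ij},\,300\}.
\]
For $u\ge0$ and $\rho=\sqrt{u+1}-1$, let $\Lambda(u)=\rho^2+k\rho=u+(k-2)\rho$. This function is increasing and concave, and
\begin{equation}\label{eq:omega}
\Psi(G^{ij})=\omega_{ij}+\Lambda(B_{ij}),\qquad 10k\le\omega\le\omega_{ij}\le2\omega .
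\end{equation}
The bound $10k\le\omega$ is clear if $k=30$. Otherwise $X>88$, and it follows from $4X+4\ge10(X+2)/3$.

Write \eqref{eq:f} as $f=A/\Psi-Q$. By \eqref{eq:r},
\[
\Psi(G^{ij})\ge300+30r_{ij}+r_{ij}^2>(r_{ij}+3)^2\ge B+1.
\]
Thus $0\le Q<1$, and so $-1<f\le1$.

\subsection{Monotonicity and agreement}

\begin{lemma}\label{lem:mono}
The function $f$ is nondecreasing in every $x_i$ and nonincreasing in every $y_{ij}$. There is an absolute constant $c>0$ such that, for $G\in\mathcal U$ with $m$ edges, adding an intra-class edge or deleting an inter-class edge increases $f$ by at least $cm^{-6}$.
\end{lemma}

\begin{proof}
\emph{Intra-class edges.} Incrementing $x_l$ increases $A$ by $4(X-x_l)$. Every pair of classes contains a class other than $l$, so $A\le4X(X-x_l)$. Therefore $A/X$ does not decrease. For $A>0$,
\[
\frac\Psi A=\max\Big\{1,\frac{300}A\Big\}+r\max\Big\{\frac X{3A},\frac{30}A\Big\}+\frac{r^2}A,
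\]
so $A/\Psi$ does not decrease. This is trivial for $A=0$. No $\Psi(G^{ij})$ decreases, so $Q$ does not increase.

If $G\in\mathcal U$, choose a pair with $y_{ij}\ge2$. Then $A_{ij}\ge4X+4\ge300$. Since $G^{ij}$ has intra-class edges in two different classes, incrementing $x_l$ increases $A_{ij}$, and hence $\Psi(G^{ij})$, by at least $4$. As $\Psi(G^{ij})=O(m^2)$, the sum $Q$ decreases by at least a constant times $m^{-4}$.

\emph{Inter-class edges.} By symmetry, suppose that $y_{12}$ grows from $t$ to $t+1$. If $t=0$, then $f$ is unchanged, so let $t\ge1$. Clearly $A/\Psi$ does not increase. We show that the new value $Q'$ exceeds $Q$ by at least a constant times $m^{-6}$. This also proves the remaining claim about $\mathcal U$, because deleting an inter-class edge from a graph in $\mathcal U$ reverses a step with $t\ge1$.

If $B=0$, then $Q'-Q=2/\omega_{12}\ge1/\omega$, which suffices. Otherwise let $u$ be the minimum of $B_{ij}$ over the pairs with $y_{ij}\ge2$. The step increases $b_{12}$ by $2t$, and the new value of $B_{12}$ is $B-2t+2\le B$. Each previously defined $B_{ij}$ grows by an amount between $0$ and $2t$. Since $\Lambda'(v)/(\omega+\Lambda(v))^2$ decreases in $v$, the mean value theorem and \eqref{eq:omega} give
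\begin{equation}\label{eq:dQ}
Q'-Q\ \ge\ 2t\left(\frac1{2\omega+\Lambda(B)}-\frac{B\,\Lambda'(u)}{(\omega+\Lambda(u))^2}\right).
\end{equation}
Let $\rho=\sqrt{u+1}-1$. By \eqref{eq:r}, $r\le\rho+2$. Hence $B\le(\rho+2)(\rho+4)$ and $B/(\rho+1)\le\rho+8$. Using $\Lambda'(u)=1+\frac{k-2}{2(\rho+1)}$, we obtain
\begin{align*}
B\,\Lambda'(u)&\le F_1:=\rho^2+(k/2+5)\rho+4k,\\
2\omega+\Lambda(B)&\le F_2:=\rho^2+(k+4)\rho+2\omega+2k+4,\\
\omega+\Lambda(u)&=W:=\rho^2+k\rho+\omega.
\end{align*}
Expanding,
\begin{align*}
W^2-F_1F_2={}&(k/2-9)\rho^3+(k^2/2-13k-24)\rho^2\\
&+\big((k-10)\omega-5k^2-28k-20\big)\rho+\big(\omega(\omega-8k)-8k^2-16k\big).
\end{align*}
Since $\omega\ge10k$, the last two coefficients are at least $5k^2-128k-20$ and $12k^2-16k$. For $k\ge30$ all four coefficients are positive, and $W^2-F_1F_2\ge1$. Now \eqref{eq:dQ} gives $Q'-Q\ge2/(F_2W^2)$, and both $F_2$ and $W$ are $O(m^2)$.
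\end{proof}

We can now prove part (a) for $\hs$. Unused labels do not enter its definition. For $Y>0$,
\begin{equation}\label{eq:prod}
1+\hs=(1+f)(1-q),\qquad 0<1+f\le2.
\end{equation}
If $X=0$, then $q=1$ and $\hs=-1$. If $X,Y>0$, then $0<q<1/2$ and $-1<\hs<1$. This gives both agreement properties.

The factor $1-q$ is strictly increasing in $X$ when $Y>0$, and strictly decreasing in $Y$ when $X>0$. Together with Lemma~\ref{lem:mono}, this gives monotonicity. The step from $Y=0$ to $Y=1$ is covered by maximal agreement.

\subsection{Bias and concentration}\label{app:conc}

Let $s=\sqrt{B+1}$, $Z=X+s$, and $f_0=(A-B)/\Psi$. Since $B=r^2+2r$, we have $\Psi\ge A+B$, and so $|f_0|\le1$.

\begin{lemma}\label{lem:local}
If $B>0$, then $\Psi(G)\ge sZ/9$. For every graph,
\[
|f-f_0|=O(1/Z),\qquad \sum_{i<j}\frac{b_{ij}}{\Psi(G^{ij})}\,\big|f_0(G^{ij})-f_0(G)\big|=O(1/Z).
\]
\end{lemma}

\begin{proof}
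If $B=0$, both quantities vanish. Otherwise $s\ge\sqrt3$, so $r\ge s/3$ and $\Psi(G)\ge r(X/3+r)\ge sZ/9$. By \eqref{eq:r}, \eqref{eq:omega}, and $X\le3k$,
\[
sZ\le(r_{ij}+3)(r_{ij}+3+3k)\le4(r_{ij}^2+kr_{ij}+10k)\le4\Psi(G^{ij}).
\]
A switching changes $A$ by at most $8X+4$, $B$ by at most $4s$, $r$ by at most $2$, and $X$ by $2$. So the changes $\delta A,\delta B,\delta\Psi$ are all $O(Z)$. It follows that
\[
f-f_0=\sum_{i<j}b_{ij}\,\frac{\Psi(G^{ij})-\Psi(G)}{\Psi(G)\Psi(G^{ij})}=O\Big(\frac{BZ}{s^2Z^2}\Big)=O(1/Z).
\]
Similarly,
\[
f_0(G^{ij})-f_0(G)=\frac{\delta A-\delta B-f_0(G)\,\delta\Psi}{\Psi(G^{ij})}=O(1/s),
\]
while $\sum_{i<j}b_{ij}/\Psi(G^{ij})\le4s/Z$.
\end{proof}

Apply \eqref{eq:stein} with $\varphi=f_0$. By Lemma~\ref{lem:local}, the bound $Z\ge X+1$, and \eqref{eq:tail},
\begin{equation}\label{eq:var}
\E f^2=\E[ff_0]+\E[f(f-f_0)]=O(1/\mu),\qquad\text{and hence}\qquad \E f_0^2=O(1/\mu).
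\end{equation}

Now let $C\ge2$ and $m\ge76$. If $Y=0$, then $A\ge4(m-1)\ge300$ and $r=0$, so $f=1$ and $q=0$. Thus \eqref{eq:h} holds on the whole support of $\P_D$. Since $\E f=0$ and $0\le(1+f)q\le2\cdot2^{-X}$, \eqref{eq:tail} yields
\begin{equation}\label{eq:bias}
-2e^{-3\mu/8}\le\E\hs\le0.
\end{equation}
Also, $\E\hs^2\le2\,\E f^2+8e^{-3\mu/8}=O(1/\mu)$. This proves part (b) for $\hs$.

\subsection{Exact constant baseline}

We first show that $\mathcal U$ is likely enough to absorb the bias.

\begin{lemma}\label{lem:U}
If $K$ is large enough, every admissible $D$ has $m\ge76$ and $\P_D(\mathcal U)\ge\frac12m^{-72(1+R)}$.
\end{lemma}

\begin{proof}
Admissibility gives $m\ge2$, and then $m\ge\mu\ge K\log2$. Let $S$ be the number of pairs $i<j$ with $y_{ij}=1$. We have $\E y_{ij}=D_iD_j/(2m-1)$, so Lemma~\ref{lem:tail} gives
\[
\P(y_{ij}=1)\le2\,\E\,2^{-y_{ij}}\le2e^{-D_iD_j/(6m)}.
\]
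Hence $\E S\le2R$ and $\P(S\le4R)\ge1/2$.

We claim that any matching can be turned into one with $S=0$ and $Y>0$ by cutting at most $9S+2$ edges and pairing the freed endpoints anew.
\begin{enumerate}
\item Cut the $S$ edges of the pairs with $y_{ij}=1$. Join free endpoints within each class until at most one is left there, and call a class \emph{open} if one is left. There are at most $2S$ open classes.

\item Suppose that an open class $i$ has $x_i=0$. Since $D_i\ge2$, it has an edge to some class $j$, and then $y_{ij}\ge2$. Cut three of these edges if $y_{ij}=3$, and two otherwise. Again join free endpoints within classes. Now $y_{ij}\ne1$ and $x_i,x_j\ge1$. The number of open classes has not grown, since $j$ can become open only if $i$ ceases to be. The number of open classes without an intra-class edge has decreased. After at most $2S$ repetitions and $6S$ cuts, every open class has an intra-class edge.

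\item Cut one intra-class edge in each open class, which takes at most $2S$ cuts. Each open class now has three free endpoints, and the number of open classes is even. Group them in pairs and join each pair by three edges. No $y_{ij}$ equals $1$.

\item If now $Y=0$, cut two edges lying in different classes and replace them by two edges between these classes.
\end{enumerate}
This proves the claim.

Put $L=\lfloor36R\rfloor+2$. At most $(2m)^L$ matchings differ from a given one in at most $L$ edges. Indeed, their number is at most $\binom mL(2L-1)!!$ if $L\le m$, and at most $(2m-1)!!$ otherwise. Therefore
\[
\P(S=0,\ Y>0)\ge\tfrac12(2m)^{-L}\ge m^{-72(1+R)}.
\]
Finally, by \eqref{eq:tail} and \eqref{eq:adm}, $\P(X<74)\le2^{73}m^{-3K(1+R)/8}$. For large $K$ this is at most $\frac12m^{-72(1+R)}$.
\end{proof}

By Lemma~\ref{lem:U}, $\hc$ is well defined, and \eqref{eq:cal} gives $\E_D\hc=0$ for admissible $D$. For such $D$, let $\theta=-\E_D\hs/\P_D(\mathcal U)$. By \eqref{eq:bias}, \eqref{eq:adm}, and Lemma~\ref{lem:U}, for large enough $K$,
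\begin{equation}\label{eq:theta}
0\le\theta\le4m^{(72-3K/8)(1+R)}<\min\{c/2,1\}\,m^{-6}.
\end{equation}
This proves (c). Part (b) for $\hc$ follows from (c) and part (b) for $\hs$.

It remains to check (a) for $\hc$. Empty class tolerance is clear. Let $G'$ be obtained from $G$ by adding an intra-class edge or deleting an inter-class edge. Since all corrections are nonnegative, $\hc(G')\ge\hs(G')$. If $G$ receives no correction, the required inequality between $G$ and $G'$ is inherited from $\hs$. Otherwise $G\in\mathcal U$, and \eqref{eq:prod}, Lemma~\ref{lem:mono}, and \eqref{eq:theta} give
\[
\hs(G')-\hs(G)\ge\big(f(G')-f(G)\big)\big(1-q(G)\big)\ge\tfrac c2\,m^{-6}>\theta .
\]
So $\hc(G)<\hs(G')\le\hc(G')$, which proves monotonicity. It also shows that $-1<\hc(G)<1$ on corrected graphs. Graphs with $X=0$ or $Y=0$ are never corrected, so both agreement properties hold. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

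Monotonicity and the two agreement properties imply that $g$ is bounded, nondecreasing in each $x_i$, and nonincreasing in each $y_{ij}$.

\paragraph{Part (a)} We use a theorem of Janson~\cite[Theorem~1.1]{janson}: if $m\to\infty$ and $\sum_iD_i^2=O(m)$, then the probability that the configuration multigraph with degrees $(D_i)$ is simple stays bounded away from zero. Suppose that $\mu$ is bounded along a subsequence. By \eqref{eq:mu}, the theorem applies to the multigraph whose nodes are the classes. If that multigraph is simple, then $X=0$ and $g=c_{\min}$. So $g$ does not converge to $c_{base}$ in probability.

\paragraph{Part (b)} Denote the supremum by $\varepsilon$. Given weights $w_i$, let the counts be independent Poisson variables with $\E x_i=w_i^2/2$ and $\E y_{ij}=w_iw_j$. The probability of $(x,y)$ is proportional to
\[
\frac{\prod_iw_i^{D_i}}{\prod_i2^{x_i}x_i!\,\prod_{i<j}y_{ij}!}.
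\]
So, conditionally on $D$, the counts have law \eqref{eq:law}.

Fix $\lambda>M$, put $a=\sqrt{2\lambda}$, and let the integer $t$ tend to infinity. Consider two such graphs on the classes $0,1,\dots,t^5$:
\[
G_1:\ w_0=a,\ \ w_i=t^{-3}\ (i\ge1);\qquad\qquad G_2:\ w_0=ta,\ \ w_i=t^{-4}\ (i\ge1).
\]
In probability, $G_1$ has $D_0\sim at^2$ and $2m\sim t^4$, so $\mu\ge\lambda-o(1)$. Likewise, $G_2$ has $D_0\sim a(a+1)t^2$ and $2m\sim(a+1)^2t^2$, so $\mu\to\infty$. Thus, with probability $1-o(1)$, both degree vectors are among those in the supremum. Setting $g=c_{\min}$ on the empty graph, we get
\begin{equation}\label{eq:eps}
|\E g(G_l)-c_{base}|\le\varepsilon+o(1),\qquad l=1,2.
\end{equation}

Couple the graphs as follows. The counts $y_{0i}$ have equal means in both graphs, and we take them equal. For $i,j\ge1$, we obtain $y_{ij}(G_2)$ by thinning $y_{ij}(G_1)$. All intra-class counts are sampled independently. With probability $1-o(1)$, we have $x_0(G_2)\ge x_0(G_1)$, and $x_i=0$ in both graphs for all $i\ge1$. On this event, $g(G_2)\ge g(G_1)$, and moreover $g(G_1)=c_{\min}$ if $x_0(G_1)=0$. The event $x_0(G_1)=0$ has probability $e^{-\lambda}$ and is independent of $G_2$. Hence
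\[
\E g(G_2)-\E g(G_1)\ge e^{-\lambda}\big(\E g(G_2)-c_{\min}\big)-o(1).
\]
With \eqref{eq:eps}, this gives $2\varepsilon\ge e^{-\lambda}(c_{base}-\varepsilon-c_{\min})$, and so $3\varepsilon\ge e^{-\lambda}(c_{base}-c_{\min})$. Now let $\lambda$ decrease to $M$.

\paragraph{Part (c)} Under $(d_1,\dots,d_n,1)$, the endpoint of the last class is matched into class $i$ with probability $\pi_i=d_i/\sum_jd_j$. Given this, the other edges follow the configuration model with degree vector $D^{(i)}=(d_1,\dots,d_i-1,\dots,d_n)$. Deleting the edge of the last class does not decrease $g$. It strictly increases $g$ when $X>0$, which has positive probability. Therefore
\[
\E_{(d_1,\dots,d_n,1)}\,g<\sum_i\pi_i\,\E_{D^{(i)}}\,g,
\]
and these expectations cannot all be equal. \qed

\section{Proofs of Propositions~\ref{prop:signal} and~\ref{prop:variants}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:signal}}

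For $B>0$, put $\Phi=A+X\sqrt B/3+B$ and $H=(A-B)/\Phi$. We use the notation of Appendix~\ref{app:conc}. Since $|r-\sqrt B|\le1$, we have $|\Psi-\Phi|=O(Z)$. Lemma~\ref{lem:local} then gives
\[
|f-H|\le|f-f_0|+|\Psi-\Phi|/\Psi=O(1/s).
\]
From $A\le2X^2$ we get $1+H\le4X^2/B+X/(3\sqrt B)$. Hence $(1+f)q=O\big(2^{-X}(X+1)^2/s\big)=O(1/s)$, and
\begin{equation}\label{eq:approx}
|\hs-H|=O(B^{-1/2}).
\end{equation}
For $Y>0$, the first claim follows because $B(tx,ty)/t^2\to\|y\|^2$. For $Y=0$, both sides equal $1$.

In the Poisson model, put $\beta=\|\bar y\|$, $\bar X=\E X$, $\bar A=\E A=4\sum_{i<j}\bar x_i\bar x_j$, and $\bar\Phi=\bar A+\bar X\beta/3+\beta^2$. Then $\E B=\beta^2$, $\Var X=\bar X$, and
\begin{align*}
\Var B&=\sum_{i<j}\big(4\bar y_{ij}^3+2\bar y_{ij}^2\big)\le4\beta^3+2\beta^2,\\
\Var A&=16\sum_i\bar x_i(\bar X-\bar x_i)^2+4\bar A\le(8\bar X+4)\bar A.
\end{align*}
We have $\bar\Phi^2\ge4\bar A\beta(\bar X/3+\beta)$ and $\bar\Phi^2\ge4\bar X\beta^3/3$. So, for $\beta\ge1$, each of $A/\bar\Phi$, $X\beta/\bar\Phi$, and $B/\beta^2$ has variance $O(1/\beta)$. By Chebyshev's inequality, $\Phi/\bar\Phi\to1$ and $\big((A-B)-(\bar A-\beta^2)\big)/\bar\Phi\to0$ in probability. Thus $H-h^*(\bar x,\bar y)\to0$, and \eqref{eq:approx} completes the proof. \qed

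\subsection{Proof of Proposition~\ref{prop:variants}}

Unused labels affect neither measure.

\paragraph{The measure $h^\circ$} We have $h^*=1$ exactly when $Y=0$, and $h^*=-1$ exactly when $X=0$. On product counts, $A=\|y\|^2$, so $h^*=0$. Write $h^*=A/\Phi^*-\|y\|^2/\Phi^*$, where $\Phi^*$ is the denominator of $h^*$. As in Lemma~\ref{lem:mono}, $A$ and $A/X$ are nondecreasing in each $x_i$, also for real increments. So the first fraction is nondecreasing in $x$ and nonincreasing in $y$. The second fraction strictly decreases in each $x_i$ if $Y>0$, and strictly increases in each $y_{ij}$ if $X>0$. Hence $h^*$ is monotone.

The factor $\Delta/(\Delta+X)\in[0,1]$ is continuous, scale invariant, nonincreasing in $x$, and nondecreasing in $y$. It is positive if $h^*<0$ and equals $1$ if $X=0$. All the deterministic claims about $h^\circ$ follow.

Now let $\mu\to\infty$. If $Y\ge1$, then $\|y\|^2\ge B$ and $\|y\|\ge\max\{1,r\}$. Thus $\Psi\le331\,\Phi^*$ and $[h^*]_+\le331|f_0|$. If $Y=0$ and $m\ge76$, then $h^*=f_0=1$. So $[h^*]_+\to0$ in probability by \eqref{eq:var}.

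It remains to show that $\Delta/X\to0$. Lemma~\ref{lem:switch} with $\varphi=a_{ij}-b_{ij}$ gives
\[
\E(a_{ij}-b_{ij})^2=\E\big[b_{ij}\big(4x_i+4x_j+4(y_{ij}-2)+6\big)\big].
\]
Put $\nu_i=D_i(D_i-1)/(2m-1)$, so that $\sum_i\nu_i=2\mu$. Any $l$ disjoint pairs of endpoints are all matched with probability $1/\big((2m-1)(2m-3)\cdots(2m-2l+1)\big)$. Counting such tuples for $l=2,3$ gives
\[
\E b_{ij}=O(\nu_i\nu_j),\qquad \E[b_{ij}x_i]=O(\nu_i^2\nu_j),\qquad \E[b_{ij}(y_{ij}-2)]=O\big((\nu_i\nu_j)^{3/2}\big).
\]
Hence $T=\sum_{i<j}(a_{ij}-b_{ij})^2$ has $\E T=O(\mu^3)$ for $\mu\ge1$. Since $y_{ij}\le1+\sqrt{b_{ij}}$, we have $\Delta\le1+T^{1/4}$, and so $\Delta/\mu\to0$ in probability. Finally, $X/\mu\to1$ by Lemma~\ref{lem:tail}.

\paragraph{The measure $h^+$} The factor $X/m$ is monotone and has both agreement properties. The other factor lies in $(0,1]$, is weakly monotone, and equals $1$ if $Y=0$. So the product is monotone and has both agreement properties. By Theorem~\ref{thm:main}(b),
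\[
\E\big[(X/m)\,|\hs|\big]\le\min\{\mu/m,\ O(\mu^{-1/2})\}=O(m^{-1/3}).
\]
Under \eqref{eq:old}, we have $\E Y\ge m\big(1-\sum_i\bar p(i)^2\big)\gg\sqrt m$, while $\Var Y=\Var X\le2m$. Hence $Y\to\infty$ and $h^+\to0$ in probability. \qed

\section{Additional related work}

The property-based comparison of measures in~\cite{platonov,mironov} builds on the study of classification measures by G\"osgens et al.~\cite{gosgens}. Apollonio et al.~\cite{apollonio} assess homophily through tail probabilities under a different null model, in which the graph is fixed and the labels are permuted.

Several of our ingredients are classical. The law \eqref{eq:law} is Levene's distribution of genotype counts under random mating~\cite{levene}, and the two-class statistic $a_{12}-b_{12}$ goes back to Haldane's test for that setting~\cite{haldane}. The ratio $h^*$ resembles Yule's coefficient of association~\cite{yule}. Bounding a second moment through an identity such as \eqref{eq:stein} is the method of exchangeable pairs~\cite{chatterjee}. What we add is a normalization that keeps the exact zero mean while being bounded and monotone for any number of classes, the calibration \eqref{eq:cal}, and the lower bounds of Theorem~\ref{thm:lower}.

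\end{document}
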